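# Multirate Covariance Sampling: How the Number of Channels Limits the Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—A periodic sampler observes every lag of a stationary signal when its period is a circular sparse ruler. For period $N$, the best rulers have a rate of about $1/\sqrt N$, but their multi-coset implementation takes about $\sqrt N$ parallel channels. Coprime sampling takes two channels and twice that rate. We study what lies between, for samplers made of $k$ uniform channels on the Nyquist grid with period at most $N$. For every fixed integer $r\ge2$, the minimum total rate is asymptotic to $\sqrt{r/((r-1)N)}$ when $k$ grows faster than $N^{1/2-1/r}$ and more slowly than $N^{1/2-1/(r+1)}$. The trade-off is therefore a staircase. In particular, the asymptotic gain over coprime sampling cannot exceed $\sqrt2$ until $k$ is of order $N^{1/6}$. For fixed $k$, an explicit design approaches this gain exponentially fast in $k$, and it is asymptotically optimal for two and three channels.**

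## I. Problem Statement

Suppose that the auto-correlation of a stationary sequence $x[n]$ is to be estimated with $k$ analog-to-digital converters, the $i$-th of which keeps one out of every $n_i$ Nyquist samples. Together they produce a pattern with period $\mathrm{lcm}(n_1,\dots,n_k)$ and total rate $R=\sum_i1/n_i$. We ask how small $R$ can be if every lag must be observed and the period may not exceed $N$. This minimum is denoted by $R^*(k,N)$.

### A. Relation to Circular Sparse Rulers

Romero and Leus [1] showed that a pattern repeated indefinitely observes all lags if and only if its period is a circular sparse ruler, and they proposed to use a ruler with the fewest marks. Minimal rulers have $(1+o(1))\sqrt N$ marks [3], [4]. They give $NR^2\to1$, with one converter per mark in a multi-coset implementation.

The same paper compares sparse rulers with coprime designs by counting samples. However, a coprime sampler [5] needs only two converters, whatever its period, and it attains $NR^2\to4$. A comparison should thus account for both resources. In particular, one would like to know whether a moderate number of converters, running at different rates, can be as efficient as a minimal ruler.

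### B. Contributions

We show that they cannot, and we find what they do achieve. Write $f\ll g$ for $f/g\to0$. For every fixed $r\ge2$, as $N\to\infty$,

$$N^{\frac12-\frac1r}\ll k\ll N^{\frac12-\frac1{r+1}}\quad\Longrightarrow\quad N\,R^*(k,N)^2\to\frac r{r-1}.\tag{1}$$

We also determine the limit for $k=2$ and $k=3$. The first cases are listed below.

| Number of channels | Limit of $N R^*(k,N)^2$ |
|---|---|
| $k=2$ | $4$ |
| $k=3$ | $8/3$ |
| $1\ll k\ll N^{1/6}$ | $2$ |
| $N^{1/6}\ll k\ll N^{1/4}$ | $3/2$ |
| $N^{1/4}\ll k\ll N^{3/10}$ | $4/3$ |

### C. Paper Structure

Sec. II defines the samplers. Sec. III proves the lower bound in (1), and Sec. IV builds samplers that attain it. A fixed number of channels is considered in Sec. V, and earlier work is discussed in Sec. VI.

## II. Multirate Sampling

*Definition 1:* A channel is a set $o+n\mathbb Z$, with integer offset $o$ and integer step $n\ge1$. A multirate sampler is a list of channels $o_i+n_i\mathbb Z$, $i=1,\dots,k$. Its period is $N=\mathrm{lcm}(n_1,\dots,n_k)$ and its rate is $R=\sum_i1/n_i$.

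Modulo $N$, the $i$-th channel is a coset of the subgroup of order $h_i=N/n_i$ in $\mathbb Z_N=\mathbb Z/N\mathbb Z$. Conversely, every coset of a subgroup of $\mathbb Z_N$ is a channel. Let $\mathcal P\subset\mathbb Z_N$ be the union of the $k$ cosets, and let $M=|\mathcal P|$ be its number of marks. Channels may overlap, so $M\le\sum_ih_i=NR$.

*Definition 2:* A multirate sampler is complete if $\mathcal P$ is a circular sparse ruler, that is, if $\mathcal P-\mathcal P=\mathbb Z_N$. The least rate of a complete sampler with at most $k$ channels and period at most $N$ is $R^*(k,N)$.

Counting pairs of marks shows that a complete sampler of period $N$ satisfies

$$NR\ge M\ge\sqrt N.\tag{2}$$

Completeness is the condition in [1, Theorems 3 and 4] for steady acquisition and for banded covariance matrices. In the remaining setting of [1], with finitely many whole periods and no bandedness, $\mathcal P$ must be a linear sparse ruler. A fixed number of channels then allows only a bounded compression. Indeed, the $t$ largest lags join the first $t$ positions to the last $t$, so $t\le(tR+k)^2$. Taking $t=4k^2$, or using (2) if $N<4k^2$, gives $R\ge1/(4k)$. We therefore concentrate on the circular case.

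## III. A Lower Bound on the Rate

Two channels produce few repeated lags only if their orders $h_i$ and $h_j$ are nearly coprime. With few channels, most marks belong to channels of large order, and $N$ has room for only a limited number of large, nearly coprime divisors. The last statement is made precise by

$$\mathrm{lcm}(h_0,\dots,h_r)\ge\frac{h_0h_1\cdots h_r}{\prod_{i<j}\gcd(h_i,h_j)}.\tag{3}$$

To verify (3), fix a prime and select an $h_i$ in which it has the largest exponent. Its exponent in every other $h_j$ is cancelled by $\gcd(h_i,h_j)$.

We also use Turán's theorem [6]: a graph on $M$ vertices with no clique of size $r+1$ has at most $(1-1/r)M^2/2$ edges.

*Theorem 1:* Let $r\ge2$ be an integer. Every complete sampler with $k$ channels, period $N$ and $M$ marks satisfies

$$\frac N{M^2}\le1-\frac1r+3\,\delta^{2/(r+2)},\qquad\text{where }\ \delta=\frac{k}{N^{\frac12-\frac1{r+1}}}.$$

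*Proof:* By (2), we may assume that $\delta\le1$. Put $T=\delta^{-2/(r+2)}\ge1$ and $H=N^{1/(r+1)}T^{r/2}$. Assign each $p\in\mathcal P$ to one channel containing it, and let $h(p)$ be the order of that channel.

Let $\nu(z)\ge1$ be the number of ordered pairs of marks with difference $z$. If $t$ lies in both subgroups assigned to $p$ and $p'$, then $p+t$ and $p'+t$ are also marks. Hence $\nu(p-p')\ge\gcd(h(p),h(p'))$, and

$$N=\sum_{p,p'\in\mathcal P}\frac1{\nu(p-p')}\le\sum_{p,p'\in\mathcal P}\frac1{\gcd(h(p),h(p'))}.\tag{4}$$

At most $kH$ marks have $h(p)\le H$, so the pairs involving one of them contribute at most $2kHM$. The pairs whose gcd exceeds $T$ contribute at most $M^2/T$.

To count the other pairs, form a graph on the marks with $h(p)>H$, joining $p$ and $p'$ when $\gcd(h(p),h(p'))\le T$. It has no loops because $H\ge T$. By (3), a clique of size $r+1$ would give divisors of $N$ whose least common multiple exceeds $H^{r+1}/T^{r(r+1)/2}=N$, which is impossible. By Turán's theorem, these ordered pairs number at most $(1-1/r)M^2$.

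Dividing (4) by $M^2$ and using $M\ge\sqrt N$, we obtain

$$\frac N{M^2}\le1-\frac1r+\frac1T+2\delta T^{r/2}.$$

Substituting the value of $T$ gives the result. ∎

Since $r$ is arbitrary, any sequence of circular sparse rulers with $(1+o(1))\sqrt N$ marks needs $N^{1/2-o(1)}$ channels, however the marks are grouped.

## IV. Design of Optimal Multirate Samplers

The proof above suggests using $r$ pairwise coprime orders of size about $N^{1/r}$, and obtaining every lag from two channels of different orders. We refer to the orders as *colors*, indexed by $c\in\{0,\dots,r-1\}$. We first design a colored ruler of fixed size, and then replace each of its marks by a bank of channels.

### A. Coprime Moduli

Both stages work in products of cyclic groups. Their orders must be pairwise coprime, so that the product is again cyclic.

*Definition 3:* A positive integer $a$ is $m$-admissible if there is a map $d:\mathbb Z_m\to\mathbb Z_a$ such that every element of $\mathbb Z_a$ equals $d(i)-d(j)$ for some $i,j$.

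Thus $d$ lists the marks of a circular sparse ruler, possibly with repetitions. It need not be a homomorphism. Singer's theorem [3] provides a circular sparse ruler with $p+1$ marks modulo $p^2+p+1$ for every prime $p$.

*Lemma 1:* Fix positive integers $t,Q$ and $0<\eta<1$. For all sufficiently large $m$, the interval $[(1-\eta)m^2,m^2]$ contains $t$ pairwise coprime $m$-admissible integers, all coprime to $Q$.

*Proof:* Let $w=Q+100t^2$ and $W=w!$. Let $\mathcal Q$ be the set of primes $p\equiv-1\pmod W$ with $(1-\eta/2)m<p<m$. For $p\in\mathcal Q$, the integer $a_p=p^2+p+1$ is $m$-admissible and lies in the required interval. Since $a_p\equiv1\pmod W$, all its prime factors exceed $w$. The prime number theorem for arithmetic progressions gives $|\mathcal Q|\sim\eta m/(2\varphi(W)\log m)$.

For a prime $\ell>w$, the condition $\ell\mid a_p$ confines $p$ to at most two classes modulo $\ell$. By the Brun–Titchmarsh inequality [7], an interval of length $y>s$ contains at most $2y/(\varphi(s)\log(y/s))$ primes of a reduced class modulo $s$. Take $s=W\ell$. For large $m$, it follows that each $\ell\le\sqrt m$ divides at most $9|\mathcal Q|/(\ell-1)$ of the $a_p$. Hence at most $81|\mathcal Q|^2/(w-1)$ ordered pairs $(a_p,a_{p'})$ share such a factor.

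Each $a_p$ has at most three prime factors above $\sqrt m$, and each of them divides at most $2(\sqrt m+1)$ of the $a_{p'}$. This accounts for $o(|\mathcal Q|^2)$ further pairs. Since $81\binom t2/(w-1)<1/2$, a choice of $t$ independent uniform elements of $\mathcal Q$ gives pairwise coprime values with positive probability. ∎

### B. Colored Rulers

We begin with a version of the problem in which the two ends of a difference are taken from separate families of sets.

*Lemma 2:* Fix $r\ge2$ and $\eta>0$. For all sufficiently large $m$, there are an integer

$$\alpha\le\frac{(1+\eta)\,m}{\sqrt{r(r-1)}}$$

and maps $f_c,\tilde f_c:\{1,\dots,\alpha\}\to\mathbb Z$, one pair for each color, with the following property. Every integer in $[0,m^2)$ equals $f_c(u)-\tilde f_{c'}(u')$ for some $u,u'$ and some $c\ne c'$.

*Proof:* Choose $b\ge2$ such that $r-1$ divides $b+1$ and $(1+1/b)^{r/2}<1+\eta$. Let $\boldsymbol e_0,\dots,\boldsymbol e_{r-1}$ be the unit vectors of $\mathbb Z^r$. For each $c'$, take a homomorphism $\psi_{c'}:\mathbb Z^r\to\mathbb Z_{r-1}$ that maps $\{\boldsymbol e_c:c\ne c'\}$ bijectively onto $\mathbb Z_{r-1}$. Define

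$$\mathcal B_{c'}=\Big\{c'b^r+\sum_{t=0}^{r-1}y_tb^t:\ \boldsymbol y\in\{-1,\dots,b-1\}^r,\ \psi_{c'}(\boldsymbol y)=0\Big\}.$$

The set $\{-1,\dots,b-1\}$ is equidistributed modulo $r-1$, so $|\mathcal B_{c'}|\le\beta:=(b+1)^r/(r-1)$.

Put $K=rb^r$. Any integer $z\in[0,K)$ can be written as $c'b^r+\sum_tx_tb^t$ with $0\le x_t<b$. Choose $c\ne c'$ with $\psi_{c'}(\boldsymbol e_c)=\psi_{c'}(\boldsymbol x)$. Taking $\boldsymbol y=\boldsymbol x-\boldsymbol e_c$ shows that $z\in b^c+\mathcal B_{c'}$.

Now put $\tau=\lceil m/\sqrt{K\beta}\,\rceil$ and $\alpha=\beta\tau$. Let $f_c$ list the set $\{b^c+Ki:0\le i<\alpha\}$. Let $-\tilde f_{c'}$ list, with repetitions if necessary, the set $\mathcal B_{c'}+\{K\alpha j:0\le j<\tau\}$. The differences with $c\neq c'$ then cover $[0,K\alpha\tau)$, and $K\alpha\tau\ge m^2$. Finally,

$$\frac\alpha m\to\sqrt{\frac\beta K}=\frac{(1+1/b)^{r/2}}{\sqrt{r(r-1)}}.\qquad∎$$

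The next lemma obtains the same efficiency from a single family. It places many families at the marks of a Singer ruler and applies Lemma 2 to every pair of them, in a coordinate reserved for that pair.

*Lemma 3:* For every $r\ge2$ and $\varepsilon>0$, there are an integer $q$ and sets $\mathcal X_0,\dots,\mathcal X_{r-1}\subset\mathbb Z_q$, not necessarily disjoint, such that

$$\bigcup_{c\ne c'}(\mathcal X_c-\mathcal X_{c'})=\mathbb Z_q,\qquad\Big(\sum_c|\mathcal X_c|\Big)^2\le\Big(\frac r{r-1}+\varepsilon\Big)q.$$

*Proof:* Let $\{x_1,\dots,x_L\}$ be a Singer ruler modulo $v=L^2-L+1$. The letter $e$ will range over the $E=\binom L2$ two-element subsets of $\{1,\dots,L\}$. Fix $0<\eta<1$ and let $m$ be large.

By Lemma 1, choose $2E$ pairwise coprime $m$-admissible integers $a_e,\tilde a_e\in[(1-\eta)m^2,m^2]$, all coprime to $v$. Denote their maps by $d_e,\tilde d_e$. Put

$$G=\prod_e(\mathbb Z_{a_e}\times\mathbb Z_{\tilde a_e}),\qquad q=v|G|,$$

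so that $\mathbb Z_v\times G\cong\mathbb Z_q$. Take $\alpha,f_c,\tilde f_c$ from Lemma 2.

For $1\le\ell\le L$ and each color $c$, we define a set $\mathcal S_{\ell,c}\subset G$. Its points are parameterized by one index $u\in\{1,\dots,\alpha\}$ and by indices $i_e,j_e\in\mathbb Z_m$ for all $e$, subject to

$$\sum_{e\ni\ell}j_e=0\quad\text{in }\mathbb Z_m.\tag{5}$$

The component of the point in $\mathbb Z_{a_e}\times\mathbb Z_{\tilde a_e}$ is

$$\begin{cases}\big(f_c(u),\ \tilde d_e(i_e)-\tilde d_e(j_e)\big)&\text{if }\ell=\min e,\\[2pt]\big(\tilde f_c(u),\ \tilde d_e(i_e)-\tilde d_e(j_e)\big)&\text{if }\ell=\max e,\\[2pt]\big(d_e(i_e)-d_e(j_e),\ \tilde d_e(j_e)\big)&\text{if }\ell\notin e.\end{cases}$$

Because of (5), $|\mathcal S_{\ell,c}|\le\alpha m^{2E-1}$.

We claim that, for $\ell<\ell'$, every $z\in G$ equals $s-s'$ with $s\in\mathcal S_{\ell,c}$, $s'\in\mathcal S_{\ell',c'}$ and $c\ne c'$. Write $e_0=\{\ell,\ell'\}$, and use primes for the parameters of $s'$. The parameters are chosen in the following order.

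1) Use Lemma 2 to choose $c\ne c'$ and $u,u'$ so that $s-s'$ agrees with $z$ in the first entry of component $e_0$.

2) Suppose that $e$ contains $\ell$ but not $\ell'$. The first entry of $s$ is already fixed. That of $s'$ is $d_e(i'_e)-d_e(j'_e)$, which can take any value, so choose $i'_e,j'_e$ to match $z$. This fixes the second entry of $s'$. That of $s$ is $\tilde d_e(i_e)-\tilde d_e(j_e)$, so choose $i_e,j_e$ to match $z$ there too. If $e$ contains $\ell'$ but not $\ell$, exchange the roles of $s$ and $s'$.

3) Suppose that $e$ contains neither $\ell$ nor $\ell'$. Choose $j_e,j'_e$ to match the second entry. The first entry then prescribes $d_e(i_e)-d_e(i'_e)$, and we choose $i_e,i'_e$ accordingly.

4) The constraints (5) for $s$ and $s'$ now determine $j_{e_0}$ and $j'_{e_0}$. The second entry of component $e_0$ prescribes $\tilde d_{e_0}(i_{e_0})-\tilde d_{e_0}(i'_{e_0})$, and we choose these last two indices accordingly.

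This proves the claim. Replacing $z$ by $-z$ extends it to $\ell>\ell'$.

Let $\mathcal X_c=\bigcup_\ell\{x_\ell\}\times\mathcal S_{\ell,c}$. The differences between distinct colors cover $(\mathbb Z_v\setminus\{0\})\times G$. To cover $\{0\}\times G$, add $\{0\}\times\mathcal D$ to both $\mathcal X_0$ and $\mathcal X_1$, where $\mathcal D$ is the product of the images of all the maps $d_e,\tilde d_e$. Indeed, $\mathcal D-\mathcal D=G$ and $|\mathcal D|\le m^{2E}$.

Thus $\sum_c|\mathcal X_c|\le(Lr\alpha/m+2)\,m^{2E}$, and

$$\frac1q\Big(\sum_c|\mathcal X_c|\Big)^2\le\frac{\big((1+\eta)L\sqrt{r/(r-1)}+2\big)^2}{(L^2-L+1)(1-\eta)^{2E}}.$$

It suffices to choose $L$ large, then $\eta$ small, and then $m$ large. ∎

### C. From Colors to Channels

*Theorem 2:* For every $r\ge2$ and $\varepsilon>0$, there is a constant $C$ with the following property. For all sufficiently large $N$, some complete sampler has period at most $N$, at most $CN^{1/2-1/r}$ channels, and a rate satisfying

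$$NR^2\le\frac r{r-1}+\varepsilon.$$

Its channels use at most $r$ different steps.

*Proof:* Take $q$ and $\mathcal X_c$ from Lemma 3, with $\varepsilon/2$ in place of $\varepsilon$, and put $C=\sum_c|\mathcal X_c|$. Fix a small $\eta>0$ and let $m=\lfloor(N/q)^{1/(2r)}\rfloor$. Lemma 1 gives pairwise coprime $m$-admissible integers $a_0,\dots,a_{r-1}\in[(1-\eta)m^2,m^2]$, coprime to $q$, with maps $d_0,\dots,d_{r-1}$. Put $G=\prod_t\mathbb Z_{a_t}$. The group $\mathbb Z_q\times G$ is cyclic, and its order $N'$ satisfies

$$(1-\eta)^rqm^{2r}\le N'\le N.$$

Let $\mathcal T_c\subset G$ consist of the points whose $c$-th coordinate is arbitrary and whose other coordinates are $d_t(i_t)$, for indices satisfying

$$\sum_{t\ne c}i_t=0\quad\text{in }\mathbb Z_m.\tag{6}$$

This set is a union of at most $m^{r-2}$ cosets of the factor $\mathbb Z_{a_c}$.

For $c\ne c'$ we have $\mathcal T_c-\mathcal T_{c'}=G$. To represent $z\in G$, first choose $i_t,i'_t$ with $d_t(i_t)-d_t(i'_t)=z_t$ for all $t\notin\{c,c'\}$. Then (6) determines $i_{c'}$ and $i'_c$. Coordinate $c$ is matched with the arbitrary coordinate of the first point, and coordinate $c'$ with that of the second.

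It follows that $\mathcal P=\bigcup_c\mathcal X_c\times\mathcal T_c$ is a circular sparse ruler in $\mathbb Z_{N'}$. It is a union of at most $Cm^{r-2}\le CN^{1/2-1/r}$ channels, and those of color $c$ have step $N'/a_c$. Hence $R\le Cm^r/N'$. Since $N\sim qm^{2r}$,

$$NR^2\le(1+o(1))\frac{C^2}{q(1-\eta)^{2r}}.$$

The result follows for small enough $\eta$. ∎

Combining the two bounds yields the main result.

*Theorem 3:* Fix an integer $r\ge2$. If $k=k(N)$ satisfies $N^{1/2-1/r}\ll k\ll N^{1/2-1/(r+1)}$ as $N\to\infty$, then

$$R^*(k,N)=(1+o(1))\sqrt{\frac r{(r-1)N}}.$$

*Proof:* For each $\varepsilon>0$, the sampler of Theorem 2 eventually has at most $k$ channels, which proves the upper bound.

Conversely, consider a complete sampler with at most $k$ channels and period $N'\le N$. If $N'<N/2$, then (2) gives $NR^2>2\ge r/(r-1)$. Otherwise, Theorem 1 applies with $\delta=o(1)$ and gives $NR^2\ge M^2/N'\ge r/(r-1)-o(1)$. ∎

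## V. A Fixed Number of Channels

The constant $C$ produced above is very large, so Theorem 2 establishes a limit and is not intended as a practical design. The first step of the staircase, however, can be approached with very few channels.

### A. Ternary Samplers

For $k\ge2$, put $q=3^{k-2}$ and

$$\mathcal Y=q\mathbb Z\ \cup\ \bigcup_{t=0}^{k-3}\big(3^t+3^{t+1}\mathbb Z\big).$$

These $k-1$ disjoint classes have total density $(q+1)/(2q)$. Every integer outside $q\mathbb Z$ is congruent to $\pm3^t$ modulo $3^{t+1}$ for some $t\le k-3$. Therefore $\mathcal Y\cup(-\mathcal Y)=\mathbb Z$.

*Definition 4:* Let $b$ be a positive multiple of 3 and let $a=b(q+1)/2+1$. The ternary sampler consists of the channel $qb\mathbb Z$ and the $k-1$ channels that make up $a\mathcal Y$.

This sampler is complete. Since $a$ is coprime to $qb$, every lag is congruent modulo $qb$ to $ay$ for some integer $y$, and either $y$ or $-y$ belongs to $\mathcal Y$. The period is $N=qab$, and $NR=a+b(q+1)/2=2a-1$. Consequently,

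$$NR^2\to2+2\cdot3^{2-k}\qquad\text{as }b\to\infty.\tag{7}$$

For example, the four channels

$$27\mathbb Z,\qquad16+48\mathbb Z,\qquad48+144\mathbb Z,\qquad144\mathbb Z$$

perform 31 conversions in each period of length 432. The coprime sampler with steps 16 and 27 has the same period and performs 43. A multi-coset sampler with this period needs at least 22 channels, since $M(M-1)+1\ge432$.

### B. Optimality

The excess over 2 in (7) arises because the lags divisible by $q$ are obtained with both signs. The following lemma will show that some such loss is unavoidable.

*Lemma 4:* Let $\gamma_1,\dots,\gamma_t$ be positive integers. For each $i$, remove from $\mathbb Z$ at most $\mu_i$ sets of the form $\pm b+\gamma_i\mathbb Z$ with $\gamma_i\nmid b$. The remaining integers have density at least $\prod_i(2\mu_i+1)^{-1}$.

*Proof:* Let $Q$ be a common multiple of the $\gamma_i$. On $\mathbb Z_Q$, let $F(z)$ be the product of $\cos(2\pi z/\gamma_i)-\cos(2\pi b/\gamma_i)$ over all the removed sets. Then $F$ vanishes on those sets, $F(0)\ne0$, and $F$ has at most $\prod_i(2\mu_i+1)$ non-zero Fourier coefficients. The result follows from the uncertainty principle $|\operatorname{supp}F|\,|\operatorname{supp}\hat F|\ge Q$, which holds for every non-zero $F$ [9]. ∎

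*Theorem 4:* For every fixed $k\ge2$,

$$2+2\max\big\{3^{1-\lfloor k^2/4\rfloor},\,k^{-2k-4}\big\}\le\liminf_{N\to\infty}NR^*(k,N)^2\le\limsup_{N\to\infty}NR^*(k,N)^2\le2+2\cdot3^{2-k}.$$

In particular, the limit is $4$ for $k=2$ and $8/3$ for $k=3$.

*Proof:* The upper bound follows from (7), since the ratio of consecutive periods in Definition 4 tends to one.

Write the lower limit as $2(1+\varepsilon)$, so that $\varepsilon\le1$, and take a sequence of samplers attaining it. From now on, $N$ denotes the actual period. Then $N\to\infty$ by (2), and $\limsup NR^2\le2(1+\varepsilon)$. In particular, every $h_i$ is $O(\sqrt N)$.

Put $g_{ij}=\gcd(n_i,n_j)$ and $s_{ij}=\gcd(h_i,h_j)$, so that

$$h_ih_j/N=s_{ij}/g_{ij}.\tag{8}$$

Channels $i$ and $j$ produce the lags $\mathcal U_{ij}=\pm(o_i-o_j)+g_{ij}\mathbb Z$. Pass to a subsequence on which the number of channels is constant and each $g_{ij}$ is either constant or tends to infinity. Call $\{i,j\}$ an *edge* in the first case. There are no loops, because $g_{ii}=n_i\ge1/R\to\infty$.

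By (8), on an edge $s_{ij}$ is bounded and both $h_i$ and $h_j$ are of order $\sqrt N$. After passing to a further subsequence, $s_{ij}$ and $\mathcal U_{ij}$ are constant on each edge. The sets $\mathcal U_{ij}$ of the edges cover $\mathbb Z$, because their complement is a fixed periodic set and the other pairs cover a density tending to zero.

By (3), a triangle would give a divisor of $N$ of order at least $N^{3/2}$. The graph is therefore triangle-free and has at most $\lfloor k^2/4\rfloor$ edges. Replacing vertex $i$ by $h_i$ non-adjacent copies keeps it triangle-free, so Turán's theorem also gives $\sum_{\rm edges}h_ih_j\le(NR)^2/4$. By (8),

$$\sum_{\rm edges}\frac{2s_{ij}}{g_{ij}}\le1+\varepsilon.\tag{9}$$

Call an edge *proper* if $s_{ij}=1$ and $0\notin\mathcal U_{ij}$. Each term of (9) is at least the density of $\mathcal U_{ij}$, and at least twice that density for an improper edge. The densities of all edges sum to at least one. Hence

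$$\sum_{\text{improper edges}}\operatorname{density}(\mathcal U_{ij})\le\varepsilon.\tag{10}$$

The proper edges thus leave uncovered a density of at most $\varepsilon$. There are at most $\lfloor k^2/4\rfloor-1$ of them, since some edge covers zero. Lemma 4, with one modulus per proper edge, gives $\varepsilon\ge3^{1-\lfloor k^2/4\rfloor}$.

For the second bound, call a proper edge *heavy* if $g_{ij}<\varepsilon^{-1/2}$. By (10), every other edge has density at most $2\sqrt\varepsilon$. The heavy edges therefore leave uncovered a density of at most $k^2\sqrt\varepsilon/2$. For each vertex $i$ on a heavy edge, let $\gamma_i$ be the gcd of the $g_{ij}$ over the heavy edges at $i$. We claim that

$$g_{ij}=\mathrm{lcm}(\gamma_i,\gamma_j)\quad\text{for every heavy edge }\{i,j\}.$$

Otherwise, there are heavy edges $\{i,j'\}$ and $\{i',j\}$, and a prime $p$ whose exponents in $g_{ij'}$ and in $g_{i'j}$ are both smaller than its exponent in $g_{ij}$. From (8),

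$$g_{ij'}h_{j'}=g_{ij}h_j,\qquad g_{i'j}h_{i'}=g_{ij}h_i.$$

So $p$ divides $s_{i'j'}$. Moreover, $s_{i'j'}$ divides $g_{ij}h_j$, and it is coprime to $h_j$ because $h_{i'}$ is. Hence $s_{i'j'}$ divides $g_{ij}$, and (8) gives

$$g_{i'j'}=\frac{s_{i'j'}\,g_{ij'}\,g_{i'j}}{g_{ij}}\le g_{ij'}\,g_{i'j}<\frac1\varepsilon.$$

Thus $\{i',j'\}$ is an improper edge of density greater than $\varepsilon$, contrary to (10). This proves the claim.

For a heavy edge, $o_i-o_j$ is therefore non-zero modulo $\gamma_i$ or modulo $\gamma_j$. Assign the edge to such an endpoint, say $i$, and note that $\mathcal U_{ij}\subset\pm(o_i-o_j)+\gamma_i\mathbb Z$. If $\mu_i$ edges are assigned to $i$, then $\sum_i\mu_i\le k^2/4$. The inequality of the means gives $\prod_i(2\mu_i+1)\le(1+k/2)^k\le k^k$. By Lemma 4, $k^2\sqrt\varepsilon/2\ge k^{-k}$, and so $\varepsilon\ge k^{-2k-4}$. ∎

## VI. Relation to Previous Work

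The compression limits for sparse samplers in [1] and its sequel [2] are expressed through the number of marks. For that criterion, Singer's rulers [3] are optimal at special periods. Li, Li and Luo [4] recently proved that $(1+o(1))\sqrt N$ marks suffice for every $N$, a result that could replace the sieve in Lemma 1. Theorem 1 shows that all rulers of this size need $N^{1/2-o(1)}$ channels. Theorem 2 shows that any fixed tolerance in the rate saves a power of $N$ in channels, provided that the period may be chosen below $N$.

At the other extreme, the two-channel design is due to Vaidyanathan and Pal [5], and it was used to construct circular sparse rulers in [10]. By Theorem 4, it is asymptotically optimal for two channels, while a third channel lowers the rate by a factor of $\sqrt{3/2}$. Three or more uniform samplers are also used in [11], but with higher-order moments. We are not aware of an earlier determination of the rate as a function of the number of channels and the period.

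Several of our tools have precedents. Apart from the treatment of the zero lag, the families in Lemma 3 are the difference systems of sets of Levenshtein [8], whose counting bound contains the factor $r/(r-1)$. There, $r$ is a prescribed alphabet size. Here, the channels may use any number of different steps, and $r$ is forced by the divisors of $N$. Products of Singer rulers, and liftings that reserve separate direct factors for different pairs, appear in [4] and in the work cited there. Products of characters that vanish on residue classes, as in Lemma 4, are standard in the theory of covering systems [12].

## VII. Conclusions

For complete samplers made of uniform channels with period at most $N$, the optimal rate follows a staircase, with transitions at $k$ of order $N^{1/6},N^{1/4},N^{3/10},\dots$. A few channels in a ternary arrangement obtain almost all of the asymptotic gain available below the first transition.

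Two questions remain open. We have not determined the optimum inside a transition, where $k$ is a constant multiple of $N^{1/2-1/r}$ with $r\ge3$. For fixed $k\ge4$, the bounds of Theorem 4 do not meet, and we do not know whether the ternary sampler is asymptotically optimal.

## References

[1] D. Romero and G. Leus, "Compressive covariance sampling," in *Information Theory and Applications Workshop*, 2013.

[2] D. Romero, R. López-Valcarce, and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1410–1425, 2015.

[3] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, pp. 377–385, 1938.

[4] S. Li, Y. Li, and G. Luo, "Asymptotically optimal difference bases in finite abelian groups," arXiv:2612.50646.

[5] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, no. 2, pp. 573–586, 2011.

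[6] P. Turán, "On an extremal problem in graph theory" (in Hungarian), *Mat. Fiz. Lapok*, vol. 48, pp. 436–452, 1941.

[7] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, pp. 119–134, 1973.

[8] V. I. Levenshtein, "One method of constructing quasilinear codes providing synchronization in the presence of errors," *Probl. Inf. Transm.*, vol. 7, no. 3, pp. 215–222, 1971.

[9] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, pp. 906–931, 1989.

[10] M. E. Domínguez-Jiménez and N. González-Prelcic, "A class of circular sparse rulers for compressive power spectrum estimation," in *European Signal Processing Conference*, 2013.

[11] H. Xiao, B. Zhou, and G. Xiao, "On the foundation of sparse sensing (Part II): Diophantine sampling and array configuration," arXiv:2108.10425.

[12] Z.-W. Sun, "Covering the integers by arithmetic sequences," *Acta Arith.*, vol. 72, pp. 109–129, 1995.
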